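# A Dichotomy for Updates and Queries in Message-Passing Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation in a causal tree with $N$ nodes supports updates and queries in $O(\log N)$ time. We prove a converse. Take any finite set of rational message-passing rules in which a node can be set to pass a message through unchanged. In exact arithmetic, the optimal time per operation is either $\Theta(\log N)$ or $\Theta(N)$. It is logarithmic precisely when the rules become the propagation equations of a causal tree after finitely many features are appended to each message. A finite test decides which case holds, and in the logarithmic case it constructs the features. The lower bounds are unconditional and allow unlimited preprocessing, amortization and randomization. The dichotomy and the test extend to schemes that pass messages in both directions.

## 1 INTRODUCTION

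Many inference methods send messages of fixed size along the edges of a tree. Discrete belief propagation [Pea88], Gaussian propagation and generating-function recursions all have this form. One pass takes linear time. When the evidence changes repeatedly, we would like to avoid paying for a whole pass after each change.

Delcher, Grove, Kasif and Pearl [DGKP95] achieved $O(\log N)$ time per update and query for causal trees, using tree contraction [MR85]. They observed that their operations lack the distributivity on which earlier work on expression trees [CT91, Fre93] relied. This raises the question of which property makes fast updates possible. They also asked whether a tree can be replaced by an equivalent balanced one.

Previous work gives sufficient conditions and individual examples. Contraction works when the functions computed along paths have short descriptions that are closed under composition [MT87]. Such descriptions are known for factor graphs of small width [AIMS08], for Gaussian models [SG21], and for fractional-linear recurrences [FHRG26]. Discrete tree models can be balanced at a cubic cost in the number of states [ZWAV24]. On the negative side, there are dynamic lower bounds for particular algebraic functions [RT97, FHM01], and parallel lower bounds for scalar recurrences of degree greater than one [Kun76].

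We classify all rational rules, in every message dimension, under one assumption: a node can be made to pass a message through unchanged. In a probabilistic model this usually means an identity link with no evidence attached. We show that any such scheme with *sublinear* updates and queries is belief propagation in other coordinates, and hence has *logarithmic* updates and queries. Moreover, whether such coordinates exist is decidable, although the rules give no evident bound on how many are needed.

We count exact operations on real numbers, as [DGKP95] does. The rules are fixed, and the constants in our bounds depend on them. We make no claim about approximate answers.

Section 2 states the result. Section 3 gives the data structure and constructs the causal tree. Section 4 proves the lower bounds. Section 5 proves decidability, by showing that if the degrees of iterated rules ever stop growing, they stop within $d$ rounds, where $d$ is the message dimension. Section 6 gives examples, including one showing that the pass-through assumption cannot be dropped. Section 7 adds top-down messages.

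## 2 MESSAGE-PASSING SYSTEMS

A message is a vector in $\mathbb R^d$. A **rule** is a rational map $f(x;\theta)$ or $f(x,y;\theta)$ that produces a message from one or two messages and a parameter vector $\theta$. A **system** is a finite set of rules.

In a tree over the system, each leaf holds a message. Each internal node $v$ has a rule and a parameter $\theta_v$, and its message $\lambda(v)$ is obtained by applying the rule to the messages of its children. An **update** changes one leaf message or one parameter. A **query** asks for $\lambda(v)$ at one node.

A rational map is *regular* at a point if its denominators, in lowest terms, do not vanish there. Regularity is preserved by composition. The data are promised to be *legal*, meaning that each rule is evaluated only where it is regular.

The standard example is the causal-tree equation
$$\lambda(v)=(A\cdot\lambda(y))*(B\cdot\lambda(z)),$$
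where $y,z$ are the children of $v$, $\theta_v=(A,B)$, and $*$ is the component-wise product.

A system has a **causal form** if there is a vector of rational functions
$$\varphi(x)=(1,x_1,\ldots,x_d,\varphi_{d+1}(x),\ldots,\varphi_{k-1}(x))$$
such that every binary rule satisfies
$$\varphi(f(x,y;\theta))\ \propto\ T_f(\theta)\cdot(\varphi(x)\otimes\varphi(y)),\tag{1}$$
and every unary rule satisfies $\varphi(f(x;\theta))\propto T_f(\theta)\cdot\varphi(x)$. Here $T_f(\theta)$ is a matrix of polynomials, and $\propto$ means equality up to a nonzero rational scalar factor. Section 3.3 turns a causal form into an actual causal tree.

### 2.1 STEPS AND THEIR DEGREES

Single out one input $x$ of a rule, and collect the parameter and the other input, if any, into an *argument* $a$. The resulting map $s(x;a)$ is a **step**.

An argument $a^*$ is **neutral** if $s$ is regular at $(x,a^*)$ for some $x$, and $s(x;a^*)=x$ identically. A system has **pass-through** if every step has a neutral argument. For the causal-tree equation, take $A=B=I$ and let the other child send the all-ones vector.

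We assume pass-through from now on, and fix one neutral argument for each step. We exclude the trivial case in which no step depends on its argument. Let $\Omega$ be the dense open set of points $x$ such that every step is regular at $(x,a^*)$.

A word $w=s_1\cdots s_n$ of steps describes a path, read from the top. The path computes
$$C_w(x;a)=s_1(s_2(\cdots s_n(x;a_n)\cdots;a_2);a_1),$$
where $a=(a_1,\ldots,a_n)$ consists of independent variables. Attaching leaves to the path realizes $w$ as a tree with at most $2n+1$ nodes.

When all arguments are neutral, $C_w$ is the identity, and it is regular at $(x,a^*)$ for every $x\in\Omega$. Its Jacobian determinant in $x$ is therefore nonzero, so its coordinates are algebraically independent over $\mathbb R(a)$.

Call a vector of polynomials *primitive* if its entries have no common factor. In homogeneous coordinates $X=(X_0,\ldots,X_d)$, with $x_i=X_i/X_0$, there is a primitive vector $P_w(X;a)$ proportional to $(1,C_w)$. It is unique up to a constant. Its entries are homogeneous in $X$ of a common degree, which we call $\deg(w)$. By Gauss's lemma, this is the degree of $C_w$ as a rational map over the field $\mathbb R(a)$.

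The system is **bounded** if $\sup_w\deg(w)<\infty$. Throughout, $u$ is a fixed word containing each step once.

**Lemma 2.1:** Suppose $C_w$ is regular at $(x_0,a_0)$. Fixing some or all arguments at their values in $a_0$ gives a map of degree at most $\deg(w)$. In particular, deleting letters does not increase the degree of a word, and the system is bounded if and only if $\sup_n\deg(u^n)<\infty$.

**Proof:** The first entry of $P_w(1,x;a)$ is the least common multiple of the denominators of $C_w$, so it does not vanish at $(x_0,a_0)$. The specialized vector therefore represents the specialized map, possibly with a common factor. To delete a letter, make its argument neutral. Every word is obtained from some $u^n$ by deletions. ∎

### 2.2 THE DICHOTOMY

Our algorithms use $+,-,\times,\div$ and zero tests. Our lower bounds hold for a stronger machine, with real registers and unrestricted discrete memory.

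An instruction of this machine may apply any gate from a fixed countable set of real-analytic functions, each having at most two arguments and an open domain. Thus $\exp$ and $\log$ are allowed. An instruction may also test a sign, take an integer part, or output a register. Discrete computation, addressing and random bits are free. Preprocessing may fill the memory with arbitrary numbers.

**Theorem 2.2:** Consider a nontrivial system with pass-through.

1. If it has a causal form, then updates and queries take $O(\log N)$ worst-case time on every tree, after $O(N)$ preprocessing. On some trees, $\Omega(\log N)$ amortized time is necessary.
2. If it has no causal form, then $\Omega(N)$ amortized time is necessary on some trees. This holds even if only one fixed leaf is updated and only the root is queried.
3. Put $\Delta=\deg(u^d)$ and $K=\binom{\Delta+d}{d}$. The system has a causal form if and only if $\deg(u^K)=\Delta$. In that case it has one with $k\le K$.

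Recomputation matches the bound in part 2. When the rules and neutral arguments are given over $\mathbb Q$, part 3 is a decision procedure, and its proof computes the causal form.

## 3 BOUNDED SYSTEMS

### 3.1 A DYNAMIC DATA STRUCTURE

We use the data structure of [DGKP95], with rational maps in place of matrices.

**Lemma 3.1:** A bounded system supports updates and queries in $O(\log N)$ worst-case time after $O(N)$ preprocessing, on all legal data.

**Proof:** Give each unary node a dummy leaf that its rule ignores. The operation RAKE removes a leaf $e$ and its parent $v$, and attaches the sibling $z$ of $e$ to the parent of $v$. It replaces three edges by one. The standard schedule [KD88] reduces the tree to a root and two leaves in $O(\log N)$ rounds, where the rakes in one round involve disjoint edges. The edges that occur thus form a hierarchy of size $O(N)$ and depth $O(\log N)$.

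An edge from $z$ to its current parent stands for the original path from $z$ up to a child $z'$ of that parent. On this edge we store, in lowest terms, the rational map $E_z$ that takes $\lambda(z)$ to $\lambda(z')$. Initially it is the identity. RAKE forms the map
$$x\mapsto E_v\big(f_v(E_z(x),\,E_e(\lambda(e));\,\theta_v)\big),\tag{2}$$
with the inputs of $f_v$ in the appropriate order.

Each stored map is either constant, if it starts at an ignored leaf, or some $C_w$ with its arguments fixed. Since the data are legal, it is regular at its current input, and Lemma 2.1 bounds its degree. Hence (2) can be formed and reduced to lowest terms with $O(1)$ arithmetic operations and zero tests.

Each leaf message or parameter enters at most one instance of (2), and each stored map enters at most one later instance. An update therefore recomputes $O(\log N)$ maps.

For a query, start at the top of the hierarchy, where the lower ends of both edges are leaves. If we know $\lambda(z)$ for the edge formed in (2), we can compute $\lambda(v)$ in constant time. We then know the messages at the lower ends of all three constituent edges. Descend in this way to the rake that removed the queried node. ∎

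### 3.2 CONSTRUCTING THE FEATURES

Expand the entries of $P_w(X;a)$ in monomials of $a$, and let $W_w$ be the real span of all the coefficients. This is a space of forms of degree $\deg(w)$ with no common factor. For the empty word it is the space of linear forms.

**Lemma 3.2:** Let $\Phi$ be a column vector listing a basis of $W_w$, and let $s(x;b)$ be a step. Then $W_{ws}$ depends only on $W_w$ and $s$. There is a nonzero form $\rho(X)$ such that
$$P_{ws}(X;a,b^*)=\rho(X)P_w(X;a)\qquad\text{and}\qquad \rho\,W_w\subseteq W_{ws}.\tag{3}$$
If $\dim W_{ws}=\dim W_w$, then $W_{ws}=W_w$, and
$$\Phi(P_s(X;b))\propto M_s(b)\Phi(X)\tag{4}$$
for a polynomial matrix $M_s$ with $M_s(b^*)=I$.

**Proof:** Write $P_w=L(a)\Phi(X)$, and write $\Phi(P_s(X;b))=g(X,b)Q(X;b)$ with $Q$ primitive. Then $L(a)Q$ represents $C_{ws}$. We claim that it is primitive. Suppose $h$ is an irreducible common factor of its entries.

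If $h$ does not involve $a$, it divides all coefficients of $L(a)Q$ with respect to $a$. By the definition of $W_w$, these coefficients span the entries of $Q$. This contradicts the primitivity of $Q$.

Suppose instead that $h$ involves $a$. The coordinates of $y=s(x;b)$ are algebraically independent, so the entries of $P_w(1,y;a)$ are coprime in $\mathbb R(y)[a]$. They remain coprime over the larger field $\mathbb R(X,b)$. Over that field, $P_w(1,y;a)$ is a scalar multiple of $L(a)Q$, which is again a contradiction.

Thus $P_{ws}=L(a)Q$. It follows that $W_{ws}$ is spanned by the coefficients of $Q$ with respect to $b$, which proves the first assertion.

The vector $P_s(X;b^*)$ is a nonzero multiple of $X$. Hence $Q(X;b^*)=\rho\,\Phi(X)$ for a nonzero rational function $\rho(X)$. Since $\Phi$ is primitive, $\rho$ is a polynomial. This gives (3).

If the dimensions agree, then $W_{ws}=\rho W_w$. The space $W_{ws}$ has no common factor, so $\rho$ is constant. Therefore $Q=M_s(b)\Phi$ with $M_s(b^*)=\rho I$, and we rescale. ∎

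**Theorem 3.3:** The following are equivalent:

1. The system is bounded.
2. $\dim W_{u^{n+1}}=\dim W_{u^n}$ for some $n$.
3. The system has a causal form.

Given 2, one can take $k=\dim W_{u^n}$.

**Proof:** Condition 1 implies 2, because the dimensions are nondecreasing and bounded.

Assume 2, and put $W=W_{u^n}$. Appending the letters of $u$ one at a time, Lemma 3.2 shows that the space remains $W$, and that (4) holds for every step. By repeated use of (3), $W$ contains $qX_0,\ldots,qX_d$ for some nonzero form $q$. Choose a basis $\Phi$ that begins with these elements. For the rest of this proof set $X_0=1$, and define $\varphi=\Phi/\Phi_0$. For unary rules, (4) is the required identity.

For a binary rule $f$, let $V(x,y,\theta)$ be the primitive vector proportional to $\Phi(f(x,y;\theta))$. Applying (4) to the first input gives $V\propto M(y,\theta)\Phi(x)$. The matrix $M$ is invertible over $\mathbb R(y,\theta)$, so the entries of $M\Phi$ are coprime in $\mathbb R(y,\theta)[x]$. So are those of $V$. The factor of proportionality therefore does not involve $x$.

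Thus each entry of $V$, viewed as a polynomial in $y$ and $\theta$, has its coefficients in $W$. The same holds with $x$ and $y$ exchanged. Each entry consequently lies in
$$(W\otimes\mathbb R[y]\otimes\mathbb R[\theta])\cap(\mathbb R[x]\otimes W\otimes\mathbb R[\theta])=W\otimes W\otimes\mathbb R[\theta].$$
This is (1).

Finally, assume 3. Each step then acts on $\varphi$, up to a scalar, by a matrix that depends only on its argument. These identities can be composed, because the coordinates of each $C_w$ are algebraically independent. So $(1,C_w)$ is proportional to a vector of linear combinations of the $\varphi_i(x)$, with coefficients in $\mathbb R(a)$. This bounds $\deg(w)$. ∎

For chains, the links among bounded degree, finite dimension (Section 4.1) and linear actions belong in substance to the theory of algebraic transformation groups [Wei55, Ram64, Sum74]; see also [BF13, CRX19, RUvS24]. We give direct proofs because branching rules and the decision procedure require the explicit identities (3) and (4).

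### 3.3 FROM A CAUSAL FORM TO A CAUSAL TREE

Assign to each leaf $e$ the vector $\Lambda(e)=\varphi(\lambda(e))$, and propagate $\Lambda(v)=T\cdot(\Lambda(y)\otimes\Lambda(z))$, where $T=T_{f_v}(\theta_v)$. By (1), $\lambda(v)_i=\Lambda(v)_i/\Lambda(v)_0$ as rational functions of the data.

Negative weights can be removed by splitting signs, as for weighted automata [Tur69]. Give each node a random variable whose values are $\bot$ and the pairs $(\pm,i)$ with $0\le i<k$. Given the value $(\epsilon,l)$ at $v$, let its children take the values $(\epsilon',i)$ and $(\epsilon'',j)$ with probability $\gamma|T_{l,ij}|$ whenever $\epsilon=\epsilon'\epsilon''\operatorname{sign}T_{l,ij}$. Here $\gamma>0$ is small and depends only on $T$. All remaining probability goes to $(\bot,\bot)$, as does the value $\bot$. Unary rules are handled in the same way.

Making each pair of children an intermediate variable yields a causal tree. At a leaf, use the positive and negative parts of $\Lambda(e)$ as likelihoods, up to scale, with likelihood zero at $\bot$. By induction, the likelihood vector $\ell_v$ of this causal tree satisfies
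$$\ell_v(+,\cdot)-\ell_v(-,\cdot)\propto\Lambda(v).$$
Thus, for generic data, every message of the original system is a fixed fractional-linear function of a likelihood vector in an ordinary causal tree.

## 4 LOWER BOUNDS

### 4.1 THE NUMBER OF PARAMETERS OF A PATH

For $x\in\Omega$, the coordinates of $C_w(x;a)$ are rational functions of $a$ that are regular at $a^*$. Call them the *values* of $w$. Let $R_w$ be the $\mathbb R$-algebra they generate, and let $F_w$ be its field of fractions. Let $r(w)$ be the transcendence degree of $F_w$ over $\mathbb R$. It counts the independent parameters of the map $C_w(\cdot\,;a)$.

**Lemma 4.1:** If the system is unbounded, then $r(u^n)\ge n$ for every $n$.

**Proof:** First, $C_w$ can be written with coefficients in $F_w$. Let $c$ be one of its coordinates, and consider the linear equations
$$p(x)=c(x;a)\,q(x)\qquad(x\in\Omega)\tag{5}$$
in the coefficients of polynomials $p,q$ of degree at most $\deg(w)$. These equations have coefficients in $F_w$ and a nonzero solution over $\mathbb R(a)$. They therefore have a nonzero solution over $F_w$. Since $\Omega$ is dense, every nonzero solution satisfies $c=p/q$.

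Making one copy of $u$ neutral defines a surjective homomorphism $R_{u^{n+1}}\to R_{u^n}$, which takes each value to the corresponding value. Hence $r(u^{n+1})\ge r(u^n)$.

Suppose that equality holds. A surjection between $\mathbb R$-algebras that are domains of the same finite transcendence degree is injective. We thus obtain an isomorphism $\sigma:F_{u^{n+1}}\to F_{u^n}$. Applying $\sigma$ to (5) shows that it carries the rational map $C_{u^{n+1}}$ to $C_{u^n}$.

Now adjoin fresh arguments $b$, fixed by $\sigma$, and compose both maps on the outside with $C_{u^j}(\cdot\,;b)$. Then $\sigma$ carries $C_{u^{j+n+1}}$ to $C_{u^{j+n}}$. Isomorphisms and extensions of the coefficient field preserve degrees. So $\deg(u^{j+n+1})=\deg(u^{j+n})$ for every $j$, and the system is bounded by Lemma 2.1.

In an unbounded system, $r(u^n)$ is therefore strictly increasing. ∎

### 4.2 THE LINEAR BOUND

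**Lemma 4.2:** For almost every $a$, the following holds whatever the contents of memory. A procedure that receives $x$ and outputs $C_w(x;a)$ reads at least $r(w)$ previously stored real numbers, for almost every $x$.

**Proof:** Put $r=r(w)$, and choose algebraically independent values $C_w(x^{(j)};a)_{i_j}$ for $1\le j\le r$. Some $r\times r$ minor of their Jacobian in $a$ is nonzero. This minor is also a nonzero rational function of the sample points and $a$ together.

In every ball $U$ with rational center and radius, we can therefore fix sample points for which
$$S_U(a)=\big(C_w(x^{(j)};a)_{i_j}\big)_{j\le r}$$
has rank $r$ almost everywhere. The preimage of a null set under $S_U$ is null.

The real instructions of an execution form a straight-line program $\Pi(x;c)$, where $c\in\mathbb R^t$ lists the stored numbers that are read. There are countably many such programs, and each is analytic on an open set.

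Call $a$ *exceptional* if, for some $\Pi$ with $t<r$ and some $c$, the equality $\Pi(x;c)=C_w(x;a)$ holds on a non-null set of points $x$. By analyticity, it then holds throughout some rational ball $U$. Hence $S_U(a)$ lies in the image of
$$c\mapsto\big(\Pi(x^{(j)};c)_{i_j}\big)_{j\le r}.$$
This image is null in $\mathbb R^r$, because $t<r$. A countable union over $\Pi$ and $U$ shows that the exceptional arguments form a null set.

Let $a$ be non-exceptional. A given memory offers only countably many pairs $(\Pi,c)$. Each pair with $t<r$ gives the correct answer on only a null set of inputs. ∎

For an unbounded system, realize $u^n$ as a tree with $N=\Theta(n)$ nodes and non-exceptional arguments. Repeatedly set the bottom leaf to a fresh random point and query the root. By Lemmas 4.1 and 4.2, with probability one every such pair of operations reads at least $n$ numbers. This holds for every fixed sequence of random bits. Together with Theorem 3.3, it proves part 2 of Theorem 2.2.

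The arguments and updates may be drawn from any nonempty open sets. Restricting parameters to be positive, for example, does not help.

Counting parameters to defeat preprocessing is the method of Motzkin and Belaga [BCS97, Chapter 5]. Related incompressibility arguments are applied to dynamic problems in [FHM01].

### 4.3 THE LOGARITHMIC BOUND

The next proof is the information-transfer argument of [PD06], with Jacobian rank in place of entropy.

**Lemma 4.3:** Every nontrivial system with pass-through requires $\Omega(\log N)$ amortized time on some trees.

**Proof:** Choose a step $s$ and a direction $\eta$ such that
$$s(x;a^*+t\eta)=x+t^m\xi(x)+O(t^{m+1}),$$
where $m\ge1$ and $\xi\ne0$. Fix $x_0\in\Omega$ and a coordinate $l$ with $\xi_l(x_0)\ne0$.

Let $n$ be a power of two. Take a path of $n$ copies of $s$, numbered from $0$ at the bottom, with input $x_0$ and all arguments neutral. Let $\operatorname{rev}$ denote bit reversal. At time $i=0,\ldots,n-1$, set the argument at position $\operatorname{rev}(i)$ to $a^*+t_i\eta$, and query that position. This takes at most two updates and one query. Let $o_i$ be coordinate $l$ of the answer. Draw $t$ at random from a small ball about zero.

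At $t=(\varepsilon,\ldots,\varepsilon)$, and for $j\le i$,
$$\frac{\partial o_i}{\partial t_j}=m\varepsilon^{m-1}\big(\xi_l(x_0)\,[\operatorname{rev}(j)\le\operatorname{rev}(i)]+O(\varepsilon)\big).$$
Consider a dyadic time interval with halves $I$ and $I'$. The positions visited in the two halves alternate along the path. After sorting, the matrix of indicators for $i\in I'$ and $j\in I$ is triangular with unit diagonal. So the Jacobian of $o_{I'}$ with respect to $t_I$ has rank $|I|$ for small $\varepsilon\ne0$, and hence almost everywhere.

Fix the random bits. For almost every $t$, the execution follows a straight-line program that is used on a non-null set of inputs. Such a program computes the true answers throughout some ball. In it, $o_{I'}$ depends on $t_I$ only through values written during $I$ and read during $I'$. By the chain rule there are at least $|I|$ such reads.

Each read is counted for at most one dyadic interval. Summing over the intervals gives at least $(n/2)\log_2 n$ reads. ∎

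Lemmas 3.1 and 4.3, with Theorem 3.3, prove part 1 of Theorem 2.2.

We can also answer the balancing question for these systems. Call a tree *equivalent* to a given one if it has bounded fan-in, bounded-size messages and constant-time rules, receives each original leaf message and parameter at a single node, and computes the same root message.

**Corollary 4.4:** If the system has a causal form, every tree has an equivalent tree of depth $O(\log N)$. Otherwise there are trees all of whose equivalents have depth $\Omega(N)$.

**Proof:** The hierarchy of Lemma 3.1 is an equivalent tree. Conversely, an equivalent tree of depth $D$ supports updates and root queries in $O(D)$ time. ∎

## 5 DECIDING WHICH CASE HOLDS

If a causal form exists, computing $W_u,W_{u^2},\ldots$ will eventually find it. To obtain a decision procedure, we need to know when to stop.

**Theorem 5.1:** In a bounded system, $\deg(u^n)=\deg(u^d)$ for every $n\ge d$.

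The idea is that degree can increase only when a common factor stops cancelling. The cancellation is governed by an increasing chain of irreducible subvarieties, and in dimension $d$ such a chain grows at most $d$ times. We use one result from algebraic geometry.

**Zariski's lemma** [KM98, Lemma 2.45]: Let $\gamma:V\dashrightarrow Y$ be a dominant rational map from a smooth complex variety to a projective variety, and let $D\subset V$ be an irreducible divisor. The *center* of $D$ is the closure of its image. Repeatedly replace $Y$ by its blow-up along the center. After finitely many repetitions, the center is either the whole variety or a divisor at whose generic point the variety is regular.

**Proof of Theorem 5.1:** *Reduction to a multiplicity.* Take the homogeneous basis $\Phi$ from the proof of Theorem 3.3. Let $M(b)$ be the product of the matrices (4) along $u$, so that $M(b^*)=I$. Put
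$$G_n=M(b_1)\cdots M(b_n)\Phi(X).$$
The first $d+1$ entries of $G_n$ equal $g_nP_{u^n}$ for a nonzero polynomial $g_n$.

Setting $b_{n+1}=b^*$ turns $G_{n+1}$ into $G_n$. By (3), it turns $P_{u^{n+1}}$ into $\rho(X)P_{u^n}$, where $\deg\rho=\deg(u^{n+1})-\deg(u^n)$. Therefore
$$g_n=\rho\cdot g_{n+1}|_{b_{n+1}=b^*}.\tag{6}$$

Work over $\mathbb C$. Fix an irreducible form $E(X)$, and let $m_n$ be its multiplicity in $g_n$. If $E$ divides $\rho$, then (6) gives $m_n>m_{n+1}$. It suffices to show, for every $E$, that $m_n$ is constant for $n\ge d$.

Let $Y\subseteq\mathbb P^{k-1}$ be the closure of the image of $\Phi$. It is irreducible of dimension $d$. Let $B=\{b:\det M(b)\ne0\}$, an irreducible variety containing $b^*$. The vector $G_n$ defines a dominant rational map
$$\gamma_n:\mathbb P^d\times B^n\dashrightarrow Y.$$
For a nonzero rational function $h$ on $Y$, let $\nu_n(h)$ be the order of $h\circ\gamma_n$ along the divisor $D_n=\{E=0\}\times B^n$.

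The form $E$ does not divide all entries of $G_n$, because $\Phi$ is primitive and the matrices are invertible over $\mathbb C(b_1,\ldots,b_n)$. Nor does it divide all entries of $P_{u^n}$. Writing $y_0,\ldots,y_{k-1}$ for the coordinates on $\mathbb P^{k-1}$, we obtain
$$m_n=\min_{i\le d}\nu_n(y_i/y_0)-\min_{i<k}\nu_n(y_i/y_0).$$
It is thus enough to prove that $\nu_n=\nu_d$ for all $n\ge d$.

*The centers stabilize.* Put $\alpha(b,y)=M(b)y$. By (4), the map $(b,y)\mapsto(b,\alpha(b,y))$ is an automorphism of $B\times Y$. Call a projective variety $Y'$ a *model* if it has a birational morphism to $Y$ and this automorphism lifts to an automorphism of $B\times Y'$.

On any model, let $Z_n$ be the center of $D_n$ under $\gamma_n$. Since $\gamma_{n+1}=\alpha\circ(\mathrm{id}_B\times\gamma_n)$ after renaming variables,
$$Z_{n+1}=\overline{\alpha(B\times Z_n)}.$$
These sets are closed and irreducible. They increase, because $\alpha(b^*,\cdot)$ is the identity. Once two consecutive sets agree, all later ones agree. Each strict inclusion raises the dimension, so on *every* model we have $Z_n=Z_d$ for all $n\ge d$.

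In particular, the automorphism preserves $B\times Z_d$. It therefore lifts to the blow-up of $B\times Y'$ along $B\times Z_d$, which is $B\times\mathrm{Bl}_{Z_d}Y'$. So blowing up the center of $D_d$ turns a model into another model.

*The orders stabilize.* Apply Zariski's lemma to $\gamma_d$ and $D_d$, starting from $Y$. We reach a model $Y'$ on which the common center $Z$ of all $D_n$ with $n\ge d$ is of one of two kinds.

Case 1: $Z=Y'$. Then $\nu_n$ is identically zero for all $n\ge d$.

Case 2: $Z$ is a divisor whose local ring is a discrete valuation ring. Let $t$ generate its maximal ideal. Every nonzero rational function is a power of $t$ times a unit, and $\nu_n$ vanishes on units for $n\ge d$. So $\nu_n$ is determined by $\nu_n(t)$.

Our automorphism preserves the divisor $B\times Z$. Hence $t\circ\alpha$ equals $t$ times a unit at the generic point of $B\times Z$. The map $\mathrm{id}_B\times\gamma_n$ sends the generic point of $D_{n+1}$ to that point, so this unit pulls back to a function of order zero. Thus $\nu_{n+1}(t)=\nu_n(t)$ for all $n\ge d$. ∎

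Generic translates of valuations are a standard tool for algebraic group actions [Sum74, LV83], and growing chains of orbits are used in [CRX19, Section 3.2]. The point here is that the same number $d$ of rounds suffices on every model, however large the group generated by the steps.

We can now prove part 3 of Theorem 2.2. If there is a causal form, then $\deg(u^K)=\Delta$ by Theorem 5.1, since $K>d$.

Conversely, suppose that $\deg(u^K)=\Delta$. For $0\le j\le K$, the space $W_{u^j}$ consists of forms of a single degree at most $\Delta$, so its dimension lies between $1$ and $K$. These $K+1$ dimensions are nondecreasing, and hence two consecutive ones agree. Theorem 3.3 gives a causal form with $k\le K$. The whole construction uses only polynomial arithmetic, greatest common divisors and linear algebra.

## 6 EXAMPLES

**Gaussian trees.** Represent a likelihood proportional to $\exp(-(Jt^2-2ht+c)/2)$ by the message $(J,h,c)$, where $c$ tracks the quadratic residual. Combining two children adds their messages. A link with gain $A$ and noise variance $Q$ acts by
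$$(J,h,c)\mapsto\left(\frac{A^2J}{1+QJ},\ \frac{Ah}{1+QJ},\ c-\frac{Qh^2}{1+QJ}\right).$$
One further feature, $D=cJ-h^2$, gives a causal form. Up to a scalar, the link takes $(1,J,h,c,D)$ to
$$(1+QJ,\ A^2J,\ Ah,\ c+QD,\ A^2D).$$
Under addition the new feature becomes $D+D'+cJ'+c'J-2hh'$, which is bilinear in the two feature vectors.

**Branching populations.** When $d=1$, degrees multiply under composition. So a scalar system has sublinear updates and queries exactly when every step is fractional-linear.

Suppose each individual in a generation escapes detection with probability $c$. Independently, it leaves zero, one or two offspring, with probabilities $p$, $1-p-q$ and $q$. The parameters may vary between generations. The likelihood of no further detections, given a population of size $j$, has the form $x^j$, and the rule is
$$x\mapsto c\,\big(p+(1-p-q)x+qx^2\big).$$
The argument $c=1$, $p=q=0$ is neutral. Exact inference in this Bayesian chain needs only scalar messages, yet its dynamic cost is $\Theta(N)$. With linear-fractional offspring laws, the cost is $\Theta(\log N)$.

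**Slow degree growth.** The rule $(x_1,x_2)\mapsto(x_1,(a+bx_1)x_2)$ accumulates the likelihood of a mixture weight $x_1$. Its degree after $n$ steps is only $n+1$, and it can be evaluated in logarithmic parallel time. Nevertheless, its dynamic cost is $\Theta(N)$. Fast parallel evaluation thus does not imply fast updates.

**Pass-through cannot be dropped.** Consider the two unary rules
$$(x,t,y)\mapsto(x,tx,y)\qquad\text{and}\qquad(x,t,y)\mapsto(x,1,y+\theta t).$$
Apart from at most two initial terms, the last coordinate at a node is a sum $\sum_i\theta_ix^{j_i}$. The exponents are fixed by the chain and satisfy $\sum_i j_i\le N$, so only $O(\sqrt N)$ distinct exponents occur. One partial-sum structure per exponent gives $O(\sqrt N\log N)$ time per operation.

On the other hand, a chain with exponents $1,\ldots,\lfloor\sqrt N\rfloor$ evaluates a polynomial with that many independent coefficients. The argument of Lemma 4.2 gives a lower bound of $\Omega(\sqrt N)$. Intermediate complexities therefore do occur without pass-through.

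## 7 TOP-DOWN MESSAGES

Inference in a causal tree also passes $\pi$-messages downward. In general, let each node have a second message $\pi\in\mathbb R^{d'}$. Its value at the root is an input that can be updated, and queries return both messages.

Suppose a child $z$ and its parent $v$ are related by $\lambda(v)=s(\lambda(z);a)$. Then we require
$$\pi(z)=h_s(\lambda(z),\pi(v);a)$$
for a rational map $h_s$. Pass-through now also requires $h_s(x,p;a^*)=p$, with $h_s$ regular at $(x,p,a^*)$ for some $(x,p)$.

If the upward system has a causal form, (4) shows that each step has a rational inverse. It is read from the first $d+1$ entries of $M_s(a)^{-1}\varphi(x)$, and it has the same neutral argument. We can then define the **downward system** on $\mathbb R^{d+d'}$, whose unary rules are
$$\hat s(x,p;a)=\big(s^{-1}(x;a),\ h_s(s^{-1}(x;a),p;a)\big).$$
These rules take the two messages at a parent to the two messages at its child, and they have pass-through.

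**Theorem 7.1:** A nontrivial two-way scheme with pass-through has complexity $\Theta(\log N)$ if its upward system has a causal form and its downward system also has one. Otherwise it has complexity $\Theta(N)$. For schemes given over $\mathbb Q$, it is decidable which case holds.

**Proof:** If the upward system has no causal form, Theorem 2.2 gives the linear bound. Suppose that it has one.

For a path with word $w$, let $H_w(x,p;a)$ be the $\pi$-message at the bottom, given the $\lambda$-message $x$ at the bottom and the $\pi$-message $p$ at the top. The composite $\hat C$ of the downward rules along this path satisfies
$$\hat C\big(C_w(x;a),p;a\big)=\big(x,H_w(x,p;a)\big).\tag{7}$$

Case 1: The downward system is bounded. By (7), the maps $H_w$ have bounded degree. In Lemma 3.1, store the specialized $H_w$ alongside $C_w$ on each edge. On legal data both are regular at the current inputs, so the argument of Lemma 2.1 bounds their degrees. An upper path $(C,H)$ and a lower path $(C',H')$ combine into
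$$\big(C(C'(x)),\ H'(x,H(C'(x),p))\big),$$
so RAKE still takes constant time.

A query descends the hierarchy knowing $\lambda$ at the bottom of the current path and $\pi$ at its top. At each rake, one upward and one downward pass through the three constituent edges supplies the same information for each of them. Updates and queries take $O(\log N)$ time, and Lemma 4.3 gives the matching lower bound.

Case 2: The downward system is unbounded. By Lemma 4.1, there is a path of length $O(n)$ whose map $\hat C$ has at least $n$ independent parameters. Fix generic arguments. Besides the data structure, store the $k^2$ entries of the inverse of the product of the matrices (4) along this path.

Given a generic point $(x',p)$, compute $x=C_w^{-1}(x')$ in constant time. Set the bottom leaf to $x$, set the root's $\pi$-message to $p$, and query the bottom leaf. By (7), this evaluates $\hat C(x',p)$. Lemma 4.2 shows that these three operations read at least $n-O(1)$ stored numbers.

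To decide which case holds, apply part 3 of Theorem 2.2 to each system in turn. ∎

## 8 CONCLUSION

For rational message passing with pass-through, the method of [DGKP95] is complete. Whenever any exact algorithm beats recomputation asymptotically, tree contraction attains the optimal logarithmic time. The property responsible is bilinearity in a finite set of features, and such features can be found or ruled out mechanically.

Several questions remain. We have not tried to make the decision procedure efficient. Without pass-through, intermediate complexities occur, and we do not know which ones are possible. Finally, our lower bounds concern exact answers to real-valued updates. Approximate answers, or evidence drawn from a finite alphabet, may admit further fast schemes.
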